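# ECHO: Near-Oracle Model Evaluation in Polynomial Time with Dependent Labelers and Shifting Item Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models are evaluated in repeated rounds, largely with cheap "silver" labels that were calibrated against expert "gold" labels in earlier rounds. The usual justification is that labelers err independently and keep their sensitivity and specificity. Both properties can fail when items come in hidden types whose mix changes between rounds. We show that this change of mix can itself supply the calibration. We introduce ECHO (Evaluation by Classifying Historical Origin), which estimates the gold mean of any new round without new gold labels. Apart from historical sampling error, its risk is within a factor O(1/λ) of the minimax risk of an oracle who knows the entire labeling mechanism. Here λ measures how much the historical mixes vary, and the order 1/λ is unimprovable. The main ingredient is a polynomial-time reduction: a mixture of autoregressive models, observed under varying weights, can be learned using only a supervised learner for one label within one type. No separation, anchor or identifiability condition is placed on the types. The resulting algorithms cover unknown groups of correlated labelers, kernel and logistic dependence on earlier labels, and labelers who are new to the pool.

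## 1 Introduction

### 1.1 Motivation and Contribution

An organization that evaluates generative models would like to pay for expert labels once and benefit from them in every later round. The HERO framework of Ruan et al. [1] does this by learning each silver labeler's sensitivity and specificity from historical data. Its guarantees require these rates to transfer to the current round, and require labelers to be independent given the gold label.

Recent evidence questions both requirements. Judge errors depend on the model being evaluated [2, 3], and different judges make strongly correlated errors [4]. Hidden item types explain both findings. Some defects are obvious and others are subtle, the same subtle defects mislead many labelers, and each model version produces its own mix.

A faithful model therefore has many hidden types, possibly with dependent labelers inside each. Such a model need not be identifiable, and fitting it is computationally hard in general. We ask whether history can nevertheless deliver, efficiently, the accuracy available to someone who knows the model. Our contributions are:

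- We reduce learning a mixture of autoregressive label models from varied rounds to agnostic supervised learning of a single label within a single type. The overhead is polynomial in all parameters, including the number of types (Theorem 1).
- We obtain an estimator with near-oracle risk for every current mix. Its gold budget does not grow with the number of labelers or of future rounds (Theorem 2).
- We give a finite-sample confidence interval whose coverage survives arbitrary dependence among labelers (Theorem 3).
- We show that variation between rounds is needed both statistically and computationally (Theorem 4).

Earlier work and borrowed ideas are discussed in Appendix D.

### 1.2 Target Parameter and Oracle Benchmark

An item has a gold outcome $Y\in[0,1]$, silver labels $Z=(Z_1,\dots,Z_m)\in[q]^m$, and an assignment context $X$, such as a description of the labelers chosen for it. One of the $q$ symbols may mean "not labeled". The item also has one of $K$ hidden types.

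Let $g_k$ be the mean of $Y$ in type $k$, and let $w$ be the vector of type proportions in the current round. The target is $\mu=w^\top g$, and we observe $n$ current pairs $(X_i,Z_i)$. Our benchmark is

$$\mathcal R_n=\inf_{\tilde\mu}\ \sup_{w}\ \mathbb E_w(\tilde\mu-w^\top g)^2 .$$

The estimator $\tilde\mu$ may use $g$, the exact law of $(X,Z)$ in every type, and unlimited computation. The benchmark is meaningful even when $\mu$ is only partially identified. Table 1 lists some of the labeler models that we cover, with details in Appendix A.

| Use case | Within a type, a label depends on | Running time |
|---|---|---|
| 1. Correlated groups | at most $r$ unknown earlier labels | polynomial for fixed $r$ |
| 2. Kernel responses | the context and all earlier labels | polynomial, including in the kernel norm |
| 3. Logistic responses | a linear score of the context and earlier labels | polynomial for bounded weights |
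| 4. Labeler turnover | which labeler was drawn from the pool | polynomial, free of the pool size |

*Table 1. Labeler models covered by the reduction.*

## 2 Bias and Variance under a Changing Item Mix

Consider clean items, obvious defects and subtle defects. Two labelers independently flag these types with probabilities $0$, $1$ and $1/2$. If half of the historical defects are subtle, each labeler has sensitivity $3/4$ and specificity $1$.

Now suppose that all current defects are subtle. At least one flag appears with probability $3\mu/4$, while the transferred model predicts $15\mu/16$. The transferred likelihood estimator therefore converges to $0.8\mu$, and reports a 20% improvement that did not occur.

The labels contain enough information to avoid this error. Score an item $0$ for no flag, $3/2$ for one flag and $1$ for two flags. The average score is then unbiased for every mix.

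In general, small bias requires a function of the joint label pattern, and small variance requires a good choice among such functions. There are $q^m$ patterns and the types are never observed, so finding this function is the main difficulty.

## 3 Method: Evaluation by Classifying Historical Origin (ECHO)

ECHO has two steps. Step 1 learns to predict, from silver labels alone, which historical round an item came from. Step 2 uses this classifier to express the current round as a signed combination of historical rounds, and applies that combination to their gold means.

### 3.1 Historical and Current Evaluation Data

There are $T$ historical rounds, with unknown type proportions $w_1,\dots,w_T$. A round may be any observed stratum, such as a model version within a content domain. A *historical item* $(S,X,Z)$ is drawn from a uniformly chosen round $S$. Separately, $G/T$ items in each round receive gold labels, and $y\in[0,1]^T$ is the vector of their sample means.

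**Assumption 1 (Stable types).** Items are independent. The law of $(X,Z,Y)$ given the type is the same in all rounds, including the current one. The law of $X$ does not depend on the type.

**Assumption 2 (Varied history).** For a known $\lambda\in(0,1]$,
$$\Gamma:=T^{-1}\textstyle\sum_t w_tw_t^\top\succeq\lambda I .$$

Let $p^k_{ja}(x,z_{<j})$ be the probability, in type $k$, that $Z_j=a$ given the context and the earlier labels.

**Assumption 3 (Learnable responses).** A class $\mathcal F$ contains $1$, every $p^k_{ja}$ and every $(p^k_{ja})^2$. It has a weak agnostic learner of cost $\mathsf C(\alpha)\ge1$, in the following sense. Given draws from any law of $(V,\xi)$ with $|\xi|\le1$, the learner uses at most $\mathsf C(\alpha)$ draws and operations. It returns a function $h$ with $|h|\le1$ that can be evaluated in $\mathsf C(\alpha)$ operations. If $|\mathbb E\,\xi f(V)|\ge\alpha$ for some $f\in\mathcal F$, then $\mathbb E\,\xi h(V)\ge1/\mathsf C(\alpha)$ with probability at least $1/2$.

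This assumption involves no mixtures or hidden variables. If labelers are independent given the type and there is no context, $\mathcal F$ consists of constants. Nothing is assumed about the relation between $Y$ and $Z$ within a type.

*Scope of historical data.* Discrete prompt features that are informative about the type can be included in $Z$. If the current panel is a subset of the historical one, we delete the other labels and impose Assumption 3 on those that remain.

We write $P^k$, $P_t$ and $P_w$ for the laws of $(X,Z)$ in type $k$, round $t$ and mix $w$. The pooled law is $\bar P=T^{-1}\sum_tP_t$, with expectation $\bar{\mathbb E}$ and type proportions $\bar w$. Running times count arithmetic operations and random draws.

### 3.2 ECHO Step 1: Learning the Round of Origin

The goal is to estimate
$$\psi_t(x,z)=T\,\Pr(S=t\mid x,z)=\frac{dP_t}{d\bar P}(x,z).$$
Updating an estimated posterior one label at a time could multiply its error at every label. We instead fit all the intermediate quantities together.

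At stage $J$ we hold a simulator $Q$ for $\omega=(x,z_{<J})$. It draws $x$ from its true law, and then draws labels from positive conditionals $Q_j(a)=Q_j(a\mid x,z_{<j})$. We fit a table $u(\omega)\in\mathbb R^{J\times q\times T}$ to the likelihood ratios

$$u^*_{jat}(\omega)=\frac{P_t(z_{<j},a\mid x)}{Q(z_{<j}\mid x)} .\tag{1}$$

Write $u_{j+t}=\sum_au_{jat}$. The true table lies in the known affine space $\mathcal A(\omega)$ defined by

$$u_{1+t}=1,\qquad Q_j(z_j)\,u_{j+1,+,t}=u_{j,z_j,t}\qquad(j<J,\ t\le T).\tag{2}$$

We keep the fitted table in $\mathcal A(\omega)$ and boost it until its errors are nearly uncorrelated with its own entries multiplied by functions in $\mathcal F$. These correlations can be sampled by attaching simulated continuations to real label prefixes.

When they are small, the table nearly obeys the recursion of every hidden type, although no type is ever estimated. Errors then propagate through the true conditional probabilities, whose products have total mass one. The last layer of the table extends the simulator by one label, and stage $m$ yields $\hat\psi$. Appendix B gives the algorithm.

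### 3.3 ECHO Step 2: Transferring the Historical Gold Means

On $\mathbb R^T$ we use $\langle a,b\rangle=T^{-1}\sum_ta_tb_t$ and its norm $\|\cdot\|$. Let $\hat M$ be the average of $\hat\psi\hat\psi^\top/T$ over fresh historical items, and let $\bar y=\langle y,\mathbf 1\rangle$. Define

$$\hat\phi(x,z)=\bar y+\big\langle\hat\psi(x,z)-\mathbf 1,\ (\hat M+I/n)^{-1}y\big\rangle,\qquad \hat\mu=\frac1n\sum_{i=1}^n\hat\phi(X_i,Z_i).\tag{3}$$

This is a regularized confusion-matrix correction in which the rounds act as classes. The same score $\hat\phi$ serves every future round of size $n$.

### 3.4 Theoretical Guarantees

Under Assumptions 1–3, for every current mix $w$,

$$\sqrt{\mathbb E_w(\hat\mu-\mu)^2}\ \le\ \sqrt{\frac{15\,\mathcal R_n+K/G}{\lambda}}+\varepsilon .$$

The silver history and the running time are polynomial in $m,q,T,n,1/\lambda,1/\varepsilon$ and the learner's cost. The factor $1/\lambda$ disappears on average over the historical mixes, and no method can avoid it in the worst case. Appendix C contains the formal statements and proofs.

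*Limitations.* The polynomials have high degree, and we make no empirical claims. Assumption 2 needs at least as many strata as types. Assumption 1 excludes new types and changes in labeler behavior within a type. Assumption 3 asks for agnostic learning, which can be harder than fitting a correctly specified regression.

## Appendix A Use Cases

All four cases in Table 1 follow from one standard learner.

**Lemma 1 (Kernel learner).** Suppose every $f\in\mathcal F$ is uniformly within $\alpha/2$ of a function of norm at most $B$ in the Hilbert space of a kernel $\mathsf k$ with $\mathsf k(v,v)\le1$. Then there is a learner at level $\alpha$ whose cost is polynomial in $B/\alpha$ and the cost of evaluating $\mathsf k$.

*Proof.* Put $F=\mathbb E[\xi\,\mathsf k(V,\cdot)]$. If $|\mathbb E\,\xi f|\ge\alpha$ for some $f\in\mathcal F$, then $\|F\|_{\mathsf k}\ge b:=\alpha/(2B)$. Let $h$ be the empirical version of $F$ from $\lceil8/b^2\rceil$ draws. Then $|h|\le1$ and $\mathbb E\|h-F\|_{\mathsf k}^2\le b^2/8$. With probability at least $1/2$ we have $\|h-F\|_{\mathsf k}\le b/2$, and then $\mathbb E\,\xi h=\langle F,h\rangle_{\mathsf k}\ge b^2/2$. ∎

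If $p$ has norm at most $B$ for $\mathsf k$, with $B\ge1$, then $1,p,p^2$ have norm at most $\sqrt3B^2$ for $(1+\mathsf k+\mathsf k^2)/3$. It therefore suffices to bound the norms of the responses themselves.

***Use Case 1. Correlated groups.*** Each $p^k_{ja}$ depends on at most $r$ earlier labels, and this set is unknown and may vary with $k$. For example, each type may split the panel into its own independent groups of size at most $r+1$, with arbitrary dependence inside groups. The normalized indicators of all patterns of at most $r$ labels give $B=(mq)^{O(r)}$.

***Use Case 2. Kernel responses.*** Each $p^k_{ja}$ has bounded norm for a given kernel. The feature space may be infinite-dimensional.

***Use Case 3. Logistic responses.*** Labels are binary and $p^k_{ja}=\operatorname{expit}(\theta_{kja}^\top\varphi(x,z_{<j}))$. The features $\varphi$ are known, may have any dimension, and satisfy $\|\varphi\|_2\le1$. The weights satisfy $\|\theta_{kja}\|_2\le B_0$ for a constant $B_0$.

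We argue as in [5]. The function $\operatorname{expit}(B_0s)$ and its square are analytic near $[-1,1]$. They therefore have uniform $\alpha/2$-approximations by polynomials of degree $d=O(\log(2/\alpha))$, with coefficients of size $2^{O(d)}$. Lemma 1 applies to the kernel $(d+1)^{-1}\sum_{l=0}^d(\varphi^\top\varphi')^l$ with $B=(2/\alpha)^{O(1)}$, where the exponent depends only on $B_0$.

***Use Case 4. Labeler turnover.*** Panel members are drawn from an arbitrarily large pool and are independent given the type. Let $X$ list each member's response rates $b_{jat}=\sum_kw_{tk}p^k_{ja}$ on the historical rounds. We treat these rates as known, since they can be measured on archived items without gold labels. By (5) below, $p^k_{ja}=\sum_td_{kt}b_{jat}$. The responses are thus automatically linear in $X$, with $B\le\sqrt{m/\lambda}$ for the normalized linear kernel. Current labelers need not have contributed to Step 1.

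## Appendix B ECHO Algorithmic Presentation

Given an accuracy $\eta\in(0,1)$, set

$$\delta=\frac{\eta}{4m},\quad D=mT,\quad L=\frac{3D}{\delta},\quad \alpha=\frac{\lambda\delta^4}{64\,m^2q^5DL^2},\quad \beta=\frac1{\mathsf C(\alpha)} .$$

Indices $i=(a,t)$ range over $[q]\times[T]$. For the table currently held, let $\chi(\omega)=\mathbf 1\{\|u(\omega)\|_2\le L\}$. Let $\Pi_\omega$ be the Euclidean projection onto the linear space parallel to $\mathcal A(\omega)$.

The *audit* $(j,i,i')$ generates a pair $(V,\xi)$ by tossing a fair coin.

- On heads, draw $\omega\sim Q$ and set $\xi=\chi(\omega)\,u_{ji}(\omega)\,u_{ji'}(\omega)/L^2$.
- On tails, draw a fresh historical item $(S,X,Z)$. Form $\omega$ by keeping $(X,Z_{<j})$ and simulating the remaining labels from $Q$. Set $\xi=-\chi(\omega)\,u_{ji}(\omega)\,T\,\mathbf 1\{(Z_j,S)=i'\}/L^2$.

In both cases $V$ is the part $(x,z_{<j})$ of $\omega$. Since $L\ge T$, we have $|\xi|\le1$.

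**Algorithm 1 (ECHO Step 1).** For $J=1,\dots,m$:

1. *Initialize.* Set $u_{jat}=Q_j(a)$ for $j<J$ and $u_{Jat}=1/q$. This table lies in $\mathcal A(\omega)$.
2. *Audit.* For every $(j,i,i')$ with $j\le J$, run the learner repeatedly at level $\alpha$. Estimate $\mathbb E\,\xi h(V)$ for each output $h$ on fresh draws.
3. *Update.* If some estimate is at least $\beta/2$, take that $h$ and its audit $(j,i,i')$. Let $\zeta(\omega)$ be the table whose only nonzero entry is $\zeta_{ji'}=\chi\,h\,u_{ji}/L$. Replace $u$ by $u-\beta\,\Pi_\omega\zeta$ and return to line 2. If no estimate qualifies, or this stage has already made more than $3LD/\beta^2$ updates, go to line 4.
4. *Extend.* Let $\pi_J(a,t\mid\omega)$ be the probability vector proportional to $|u_{Jat}(\omega)|+\delta/q$. Set $Q_J(a)=\sum_t\pi_J(a,t\mid\omega)$.

Return the law $\hat P=Q(x,z_{<m})\,\pi_m(z_m,t\mid x,z_{<m})$ on $(x,z,t)$, together with $\hat\psi_t=T\hat P(t\mid x,z)$.

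Tables are stored as lists of updates. To evaluate $u(\omega)$, we compute $Q_1,\dots,Q_{J-1}$ along $\omega$ in order, retain their values, and replay the list. Each stage is replayed once, so evaluation takes polynomial time.

## Appendix C Theoretical Guarantees of ECHO

Lemma 2 shows that the boosting terminates with a calibrated table. Lemma 3 shows that such a table is accurate, however poor the current simulator is. Theorem 1 follows because errors then add across stages. Theorems 2 and 3 treat estimation and inference, and Theorem 4 gives the lower bounds. Assumptions 1–3 are in force unless stated otherwise.

Let $\mathcal E$ be the event that both of the following hold throughout Algorithm 1:

- every estimate in line 2 is within $\beta/4$ of its mean;
- every audit with $|\mathbb E\,\xi f|\ge\alpha$ for some $f\in\mathcal F$ produces an output with $\mathbb E\,\xi h\ge\beta$.

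Put $\Lambda=\log(mqTL/(\beta\delta))$. We use $O(\Lambda)$ repetitions per audit and $O(\Lambda/\beta^2)$ draws per estimate. All draws are fresh, so Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-\delta$.

**Lemma 2 (Calibration).** On $\mathcal E$, the table at the end of each stage satisfies $Q(\chi=0)\le\delta$ and

$$\big|\mathbb E_Q\big[\chi\,f(x,z_{<j})\,u_{ji}\,(u_{ji'}-u^*_{ji'})\big]\big|\le2L^2\alpha\qquad\text{for all }f\in\mathcal F\text{ and all }j,i,i'.\tag{4}$$

*Proof.* Let $i'=(a,t)$, and let $\omega$ be formed as on tails. For any bounded $F$,

$$\mathbb E\big[F(\omega)\,T\mathbf 1\{(Z_j,S)=i'\}\big]=\mathbb E_X\sum_{z_{<J}}P_t(z_{<j},a\mid X)\,\frac{Q(z_{<J}\mid X)}{Q(z_{<j}\mid X)}\,F(X,z_{<J})=\mathbb E_Q[F\,u^*_{ji'}].$$

Hence, for every bounded $h$,
$$\mathbb E\,\xi h(V)=\frac1{2L^2}\,\mathbb E_Q\big[\chi\,h\,u_{ji}(u_{ji'}-u^*_{ji'})\big].$$
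An accepted $h$ has $\mathbb E\,\xi h\ge\beta/4$, so $\mathbb E_Q[\zeta\cdot(u-u^*)]\ge L\beta/2\ge\beta$.

Updates keep $u(\omega)$ in $\mathcal A(\omega)$, so $\Pi_\omega(u-u^*)=u-u^*$. Moreover $\|\zeta\|_2\le\chi$. Thus $u(\omega)$ stops moving once its norm exceeds $L$, and $\|u\|_2\le L+1$ always.

Consider the potential
$$\Phi(u)=\mathbb E_Q\big[\|u\|_2^2-2\,u\cdot u^*\big].$$
One update changes it by
$$-2\beta\,\mathbb E_Q[\zeta\cdot(u-u^*)]+\beta^2\,\mathbb E_Q\|\Pi_\omega\zeta\|_2^2\le-\beta^2 .$$
Initially $\Phi\le D$. By (1), $\mathbb E_Q\|u^*\|_1=JT\le D$, and therefore $\Phi(u)\ge\mathbb E_Q\|u\|_2^2-2(L+1)D$. After $R$ updates we obtain
$$R\beta^2+\mathbb E_Q\|u\|_2^2\le(2L+3)D\le3LD .$$

Markov's inequality gives $Q(\chi=0)\le3D/L=\delta$. The cap on updates is never exceeded, so the stage ends because no estimate qualifies. On $\mathcal E$ this means that $|\mathbb E\,\xi f|<\alpha$ in every audit and for every $f\in\mathcal F$, which gives (4). ∎

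**Lemma 3 (Calibration implies accuracy).** Let $\mathrm{err}(\omega)=T^{-1}\sum_{a,t}|u_{Jat}-u^*_{Jat}|$ at the end of stage $J$. On $\mathcal E$,
$$\mathbb E_Q\min(1,\mathrm{err})\le2\delta .$$

*Proof.* The proof has three parts.

*Hidden coordinates.* Define $d_{kt}=T^{-1}(\Gamma^{-1}w_t)_k$. Then

$$\sum_td_{kt}w_{tl}=\mathbf 1\{k=l\},\qquad \sum_t|d_{kt}|\le\Big(T\sum_td_{kt}^2\Big)^{1/2}=(\Gamma^{-1})_{kk}^{1/2}\le\lambda^{-1/2}.\tag{5}$$

For a table $u$, put $v^k_{ja}=\sum_td_{kt}u_{jat}$ and $v^k_{j+}=\sum_av^k_{ja}$. Define the residuals

$$r^k_{ja}(u)=v^k_{ja}-p^k_{ja}\,v^k_{j+},\qquad r'_{at}(u)=u_{Jat}-\sum_kw_{tk}\,v^k_{Ja}.$$

By (5), the true table has $v^{*k}_{ja}=P^k(z_{<j},a\mid x)/Q(z_{<j}\mid x)$. All of its residuals therefore vanish.

*The residuals are small.* Each residual involves a single layer $j$ and has the form $r(u)=\sum_i(b_i+b'_ip)\,u_{ji}$. Here $p$ is one response function, the $b_i,b_i'$ are constants, and $\sum_i(|b_i|+|b_i'|)\le2q\lambda^{-1/2}$.

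Since $r(u^*)=0$, we have $r(u)^2=r(u)\,r(u-u^*)$. Expanding this product gives terms of the form (4) with $f\in\{1,p,p^2\}$. Hence
$$\mathbb E_Q[\chi\,r(u)^2]\le8q^2L^2\alpha/\lambda .$$
Assumption 2 forces $K\le T$, so there are at most $2Dq$ residuals. Their largest absolute value $\rho(\omega)$ satisfies

$$\mathbb E_Q[\chi\rho^2]\le\frac{16Dq^3L^2\alpha}{\lambda}=\frac{\delta^4}{4m^2q^2}.\tag{6}$$

*Propagation.* Fix $\omega$ and $k$, and let $e_j=v^k_{j+}-v^{*k}_{j+}$. By the definition of the residuals,
$$v^k_{ja}-v^{*k}_{ja}=p^k_{ja}\,e_j+r^k_{ja}.$$
Both tables satisfy (2). Therefore $e_1=0$ and $Q_j(z_j)\,e_{j+1}=p^k_{jz_j}e_j+r^k_{jz_j}$. Unrolling this recursion gives

$$|e_J|\le\rho A_k,\qquad A_k=\sum_{j<J}\frac1{Q_j(z_j)}\prod_{j<l<J}\frac{p^k_{lz_l}}{Q_l(z_l)} .$$

This bound holds for each $\omega$, so it does not matter that a residual may depend on later labels. Under $Q$, each product has conditional mean one given $(x,z_{\le j})$, and $1/Q_j(z_j)$ has mean $q$. Thus $\mathbb E_QA_k=(J-1)q$.

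We also have $\sum_a|v^k_{Ja}-v^{*k}_{Ja}|\le\rho(A_k+q)$ and
$$u_{Jat}-u^*_{Jat}=r'_{at}+\sum_kw_{tk}(v^k_{Ja}-v^{*k}_{Ja}).$$
It follows that $\mathrm{err}\le\rho A$, where $A=2q+\sum_k\bar w_kA_k$ has $\mathbb E_QA\le2mq$. Using $\min(1,s)\le\sqrt s$, Lemma 2, Cauchy–Schwarz and (6),

$$\mathbb E_Q\min(1,\mathrm{err})\le\delta+\mathbb E_Q\sqrt{\chi\rho A}\le\delta+(2mq)^{1/2}\big(\mathbb E_Q[\chi\rho^2]\big)^{1/4}\le2\delta .\qquad∎$$

**Theorem 1 (Reduction to supervised learning).** Algorithm 1 uses no gold labels and does not need $K$. Its sample size and running time are polynomial in $m,q,T,1/\lambda,1/\eta$ and $\mathsf C(\alpha)$, where $1/\alpha$ is polynomial in the first five quantities. Its output satisfies
$$\mathbb E\ \mathrm{TV}\big(\hat P,\ \mathrm{law}(X,Z,S)\big)\le\eta,\qquad \mathbb E\,\bar{\mathbb E}\|\hat\psi-\psi\|^2\le4T\eta .$$

*Proof.* The resource bounds follow from the cap on updates and the evaluation scheme in Appendix B.

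Let $\tau_J$ be the total variation distance between the law of $(X,Z_{\le J},S)$ and $Q(\omega)\pi_J(\cdot\mid\omega)$, and put $\tau_0=0$. After marginalizing $S$, the simulator used at stage $J$ is within $\tau_{J-1}$ of the true law of $\omega$.

Let $\ell=\bar P(z_{<J}\mid x)/Q(z_{<J}\mid x)$, and let $\pi^*$ be the true conditional law of $(Z_J,S)$ given $\omega$. Coupling the two prefixes maximally, and then the two conditionals, gives
$$\tau_J\le\tau_{J-1}+\mathbb E_Q\big[\min(1,\ell)\,\mathrm{TV}(\pi_J,\pi^*)\big].$$

By (1), the last layer of $u^*/T$ equals $\ell\pi^*$. The vector with entries $(|u_{Jat}|+\delta/q)/T$ is within $\mathrm{err}+\delta$ of it in $\ell_1$ norm. Nonzero vectors satisfy
$$\Big\|\frac b{\|b\|_1}-\frac{b'}{\|b'\|_1}\Big\|_1\le\frac{2\|b-b'\|_1}{\|b'\|_1},$$
so $\ell\,\mathrm{TV}(\pi_J,\pi^*)\le\mathrm{err}+\delta$. The integrand above is thus at most $\min(1,\mathrm{err})+\delta$. On $\mathcal E$, Lemma 3 gives $\tau_J\le\tau_{J-1}+3\delta$. Consequently $\mathbb E\tau_m\le3m\delta+\delta\le\eta$.

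Finally, the triangle inequality shows that the two posteriors of $S$ differ in $\ell_1$ norm by at most $4\tau_m$ on average under $\bar P$. The entries of $\psi$ and $\hat\psi$ lie in $[0,T]$, which gives the second bound. ∎

We now turn to Step 2. Let $\boldsymbol\mu=(w_t^\top g)_t$ and $\bar\mu=\langle\boldsymbol\mu,\mathbf 1\rangle$, and define

$$M=\bar{\mathbb E}[\psi\psi^\top]/T,\qquad H=(M+I/n)^{-1},\qquad \theta=\boldsymbol\mu-\bar\mu\mathbf 1,\qquad a=H\theta .$$

The matrix $M$ is positive semidefinite, has rank at most $K$, and satisfies $M\mathbf 1=\mathbf 1$. In particular $\langle a,\mathbf 1\rangle=0$. For every vector $b$, the mean of $\langle\psi,b\rangle$ in round $t$ is $(Mb)_t$.

For a score $\phi$ and a vector $b\in\mathbb R^T$, put
$$W(\phi,b)=\big\|(\mathbb E_t\phi)_t-b\big\|^2+n^{-1}\,\bar{\mathbb E}\big(\phi-\langle b,\mathbf 1\rangle\big)^2 .$$
Since $Ma-\theta=-a/n$, the ideal score $\phi^*=\bar\mu+\langle\psi,a\rangle$ has

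$$W^*:=W(\phi^*,\boldsymbol\mu)=\frac{\|a\|^2}{n^2}+\frac{\langle a,Ma\rangle}n=\frac{\langle\theta,H\theta\rangle}n .\tag{7}$$

**Lemma 4 (Transfer to a new mix).** For any fixed score $\phi$, constant $b_0$ and mix $w$, the current sample mean of $\phi$ has mean squared error at most
$$\lambda^{-1}\Big\{\big\|(\mathbb E_t\phi)_t-\boldsymbol\mu\big\|^2+n^{-1}\bar{\mathbb E}(\phi-b_0)^2\Big\}.$$
Averaged over $w=w_1,\dots,w_T$, the bound holds without the factor $\lambda^{-1}$.

*Proof.* Put $c_t=w_t^\top\Gamma^{-1}w$. Then $w=T^{-1}\sum_tc_tw_t$, $\langle c,\mathbf 1\rangle=1$, and $\|c\|^2=w^\top\Gamma^{-1}w\le1/\lambda$. The bias is $\langle c,(\mathbb E_t\phi)_t-\boldsymbol\mu\rangle$, which we bound by Cauchy–Schwarz. Also $\bar w_k\ge\Gamma_{kk}\ge\lambda$, so $P_w\le\bar P/\lambda$, which bounds the variance. The averaged statement follows directly from $\bar P=T^{-1}\sum_tP_t$. ∎

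**Lemma 5 (Comparison with the oracle).** $W^*\le15\,\mathcal R_n$.

*Proof.* Assume $W^*>0$ and let $s=(2n^2W^*)^{-1/2}$. By (7), $s\|a\|\le1$ and $2s^2\langle a,Ma\rangle\le1/n$.

Let $a^\pm$ be the positive and negative parts of $a$, and put $b=s\langle a^+,\mathbf 1\rangle=s\langle a^-,\mathbf 1\rangle\le1/2$. Then
$$w^\pm=T^{-1}\sum_t(1-b+sa_t^\pm)\,w_t$$
are valid mixes. Their gold means $\mu^\pm$ differ by $s\langle a,\theta\rangle=\sqrt{W^*/2}$.

Their densities with respect to $\bar P$ are at least $1/2$ and differ by $s\langle a,\psi\rangle$. The chi-squared divergence between them is therefore at most $2s^2\langle a,Ma\rangle\le1/n$. For $n$ items, the likelihood ratio has second moment at most $(1+1/n)^n\le e$.

Suppose $\tilde\mu$ has risk at most $R$ at both mixes. Then $|\mathbb E_{w^+}\tilde\mu-\mu^+|\le\sqrt R$, and Cauchy–Schwarz gives $|\mathbb E_{w^+}\tilde\mu-\mu^-|\le\sqrt{eR}$. Hence $W^*\le2(1+\sqrt e)^2R\le15R$. ∎

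**Theorem 2 (Near-oracle accuracy).** Fix $\varepsilon\in(0,1)$. Run Algorithm 1 with $\eta=\lambda\varepsilon^2/(49n^4T^3)$, and compute $\hat M$ from $\lceil1/\eta\rceil$ fresh items. For every current mix $w$, the estimator (3) satisfies
$$\sqrt{\mathbb E_w(\hat\mu-\mu)^2}\le\sqrt{(15\mathcal R_n+K/G)/\lambda}+\varepsilon .$$
If the mean squared error is averaged over $w=w_1,\dots,w_T$, the bound holds without the divisor $\lambda$.

*Proof.* Let $\phi^\circ$ and $\mu^\circ$ be given by (3) with the true $\psi$ and $M$. Let $\bar\psi$ be the current sample mean of $\psi$, and put $c^\circ=\mathbf 1+H(\bar\psi-\mathbf 1)$. Then
$$\mu^\circ=\langle c^\circ,y\rangle=\langle c^\circ,\boldsymbol\mu\rangle+\langle c^\circ,y-\boldsymbol\mu\rangle .$$
The first term is the sample mean of $\phi^*$. By Lemmas 4 and 5, its mean squared error is at most $15\mathcal R_n/\lambda$.

*Gold noise.* The coordinates of $y-\boldsymbol\mu$ are centered, have variance at most $T/(4G)$, and are independent of each other and of the current data. The second term thus adds at most $\mathbb E_w\|c^\circ\|^2/(4G)$ to the mean squared error.

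With $c$ as in Lemma 4, $\mathbb E_w\psi=Mc$. Hence $\mathbb E_wc^\circ=\mathbf 1+HM(c-\mathbf 1)$. This has norm at most $\|c\|$, because $HM$ is a contraction that preserves $\mathbf 1^\perp$. The total variance of $c^\circ$ is at most
$$\frac1n\,\mathbb E_w\|H\psi\|^2\le\frac{\operatorname{tr}(HMH)}{n\lambda}\le\frac K{4\lambda},$$
since $s/(s+1/n)^2\le n/4$ for $s\ge0$. The gold noise therefore contributes at most $(1+K/4)/(4G\lambda)\le K/(G\lambda)$.

On average over the historical mixes, $\|c\|^2$ equals $\operatorname{tr}(\Gamma^{-1}\Gamma)=K$ and the total variance is at most $K/4$. The contribution is then at most $K/G$.

*Learning error.* We have $\|y\|\le1$, and each of $\|\psi\|$, $\|\hat\psi\|$ and $\|\psi-\mathbf 1\|$ is at most $\sqrt T$. The resolvent identity gives
$$|\hat\phi-\phi^\circ|\le n\|\hat\psi-\psi\|+n^2\sqrt T\,\|\hat M-M\|_{\rm op}.$$
By Theorem 1, $\|\hat\psi-\psi\|$ has root mean square at most $2\sqrt{T\eta}$. Replacing $\psi$ by $\hat\psi$ then changes $M$ by at most $4T\sqrt\eta$ in root mean square, and sampling adds at most $T\sqrt\eta$. Therefore

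$$\mathbb E\,\bar{\mathbb E}(\hat\phi-\phi^\circ)^2\le49n^4T^3\eta=\lambda\varepsilon^2.\tag{8}$$

Since $P_w\le\bar P/\lambda$, we get $\mathbb E_w(\hat\mu-\mu^\circ)^2\le\varepsilon^2$. Minkowski's inequality completes the proof. ∎

For inference, fix $\gamma\in(0,1)$. Let $\hat W\ge0$ be the plug-in estimate of $W(\hat\phi,y)$ from fresh silver items in each round. We use enough items that its conditional mean absolute error is at most $\gamma\varepsilon^2/3$. Polynomially many suffice, because $|\hat\phi|\le1+n\sqrt T$. Put
$$\Delta^2=\frac6{\lambda\gamma}\Big(\hat W+\varepsilon^2+\frac{T\log(6T/\gamma)}{2G}\Big).$$

**Theorem 3 (Valid inference).** Under Assumptions 1 and 2 alone, $\Pr_w(|\hat\mu-\mu|\le\Delta)\ge1-\gamma$ for every $w$. If Assumption 3 also holds, then
$$\mathbb E\Delta^2=O\Big(\frac{\mathcal R_n+T\log(6T/\gamma)/G+\varepsilon^2}{\lambda\gamma}\Big).$$

*Proof.* By the inequalities of Markov and Hoeffding, with probability at least $1-2\gamma/3$,
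$$W(\hat\phi,y)\le\hat W+\varepsilon^2\qquad\text{and}\qquad\|y-\boldsymbol\mu\|^2\le\frac{T\log(6T/\gamma)}{2G}.$$
Condition on such a history. Lemma 4 with $b_0=\bar y$ bounds the mean squared error by
$$\frac2\lambda\big\{W(\hat\phi,y)+\|y-\boldsymbol\mu\|^2\big\}\le\frac{\gamma\Delta^2}3 .$$
Markov's inequality now gives the coverage.

For the width, apply (7) with $y$ in place of $\boldsymbol\mu$. Since $H/n\preceq I$, this gives $\mathbb EW(\phi^\circ,y)\le W^*+T/(4G)$. Also
$$W(\hat\phi,y)\le2W(\phi^\circ,y)+4\,\bar{\mathbb E}(\hat\phi-\phi^\circ)^2 .$$
The claim follows from Lemma 5 and (8). ∎

A *statistical query algorithm* of tolerance $\tau$ accesses each round only through expectations of $[-1,1]$-valued functions, answered to within $\tau$. When $\mathcal F$ consists of constants, ECHO needs only such averages.

**Theorem 4 (Variation between rounds is necessary).**

(i) Let $\lambda\le1/80$ and $n\ge1/\lambda$. There are two models satisfying Assumptions 1–3, both with $\mathcal R_n\le6\lambda$, such that every estimator has worst-case mean squared error at least $1/64$ in one of them. This holds even with unlimited silver and gold history.

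(ii) Drop Assumption 2, and let $K=2^r$ with $1\le r\le m$. There is a family of models with labelers independent given the type and $\mathcal R_n\le1/(4n)$, in which the current mix repeats one of two historical mixes. On this family, every statistical query algorithm with at most $\tau^2\binom mr/2$ queries has worst-case mean squared error at least $1/8$.

*Proof.* (i) Use one label $Z\in\{\pm1\}$ and $Y\in\{0,1\}$. Identify a point $(s,s')$ having $|s|+|s'|\le1$ with the law
$$\Pr(Z=z,\,Y=b)=\tfrac14\{1+sz+s'(2b-1)\}.$$
Mixing laws corresponds to averaging points, and the gold mean is $(1+s')/2$. Put $\sigma=\sqrt{5\lambda}\le1/4$. For $\iota=\pm1$, model $\iota$ has the three types
$$(\tfrac12,\ \tfrac\iota4-\sigma),\qquad(-\tfrac12,\ -\tfrac\iota4-\sigma),\qquad(0,\ 2\sigma).$$
A mix $w$ then has $s=(w_1-w_2)/2$ and $s'=\iota s/2+\sigma(3w_3-1)$, where subscripts here denote coordinates.

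Let $f=(1,-1,0)$ and $e=(-1,-1,2)/12$. Take the four historical mixes $\frac13\mathbf 1\pm e$ and $\frac13\mathbf 1\pm(\sigma f-\iota e)$. In both models their laws are $\pm(0,\sigma/2)$ and $\pm(\sigma,0)$.

To check Assumption 2, let $v\in\mathbb R^3$ have coordinate mean $\bar v$. Then
$$v^\top\Gamma v=\bar v^2+\tfrac12(v\cdot e)^2+\tfrac12(\sigma\,v\cdot f-\iota\,v\cdot e)^2,$$
and hence
$$\|v\|_2^2=3\bar v^2+24(v\cdot e)^2+\tfrac12(v\cdot f)^2\le(48+2\sigma^{-2})\,v^\top\Gamma v\le v^\top\Gamma v/\lambda .$$

The oracle estimator $\frac12+\iota\bar Z/4$ has bias at most $\sigma$ and variance at most $1/(16n)$, so $\mathcal R_n\le6\lambda$. At $w=(1,0,0)$, all observable data have the same law in the two models, while the gold means differ by $1/4$. Any estimator therefore has mean squared error at least $1/64$ in one of them.

(ii) This is the classical parity argument [6]. Fix a hidden set $I$ of $r$ labelers. A type specifies their labels in $\{\pm1\}$, and all other labels are uniform. Set $Y=1$ exactly when $\prod_{j\in I}Z_j=1$. An oracle can read $Y$ from $Z$, so $\mathcal R_n\le1/(4n)$.

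The two historical rounds are uniform over the types of each parity. Their silver laws have densities $1\pm\prod_{j\in I}z_j$ with respect to the uniform law. The gold label is constant in each historical round, so every query reduces to a function of $z$.

Answer each query by its uniform expectation whenever this is within tolerance. By Parseval's identity, a query makes that answer invalid for at most $\tau^{-2}$ sets $I$. For each fixing of the algorithm's randomness, at least half of the sets therefore produce the same transcript whether $\mu=0$ or $\mu=1$. Averaging over $I$ and $\mu$ gives mean squared error at least $\frac12\cdot\frac14$. ∎

## Appendix D Comparison with Existing Literature

We compare ECHO with three lines of work: calibration under shift, learning mixtures, and learning sequence models.

*Calibration under shift.* HERO [1] transfers the Dawid–Skene model [7] across rounds. That model is the case of Assumption 1 with two types, given by the gold label, and conditionally independent labelers. Using populations of different composition for identification goes back to Hui and Walter [8]. It also underlies proxy methods [9] and their multi-domain version [10], which is the closest statistical precedent. Those results rely on rank, completeness or bridge conditions.

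Step 2 adapts confusion-matrix inversion [11]. Lemma 5 is an instance of the principle that linear estimators nearly attain two-point lower bounds [12, 13]. Our addition is the efficient construction of a score that competes with every estimator based on the $q^m$ label patterns, together with the sharp order $1/\lambda$ of the price for not knowing the types.

*Learning mixtures.* From a single population, the general algorithms of [14, 15] take time exponential in a power of $K$, even for independent labelers. Chen and Moitra [15] also prove superpolynomial statistical query lower bounds. Several populations have been used to recover components under disjoint supports [16], anchor regions [17], or independence and rank conditions [18]. In particular, [17] also classifies the population of origin, and takes that classifier as the input to its analysis. Theorem 1 learns the classifier without recovering the components, and allows dependence within each component. We know of no earlier polynomial-time reduction of this problem to supervised learning for a general response class.

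*Learning sequence models.* Error amplification in learned recursions has been controlled by nondegeneracy conditions [19] or by conditional queries [20, 21]. Golowich, Liu and Shetty [22] solve for a whole trajectory of coefficients at once, using logit queries, and this idea motivated our constraints (2). Our update rule is multicalibration boosting [23], and its potential is the least-squares density-ratio objective [24]. The step we add is Lemma 3. A consistent table that is calibrated against $1$, $p$ and $p^2$ must nearly satisfy the recursion of every hidden type, and ordinary historical records suffice to enforce that calibration.
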